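# Quantized gaps in the conditioned spectral density of sparse Gaussian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the support of the conditioned spectral density of $N\times N$ Erdős–Rényi matrices with fixed mean degree and centered Gaussian weights. This is the mean eigenvalue distribution of the samples that have exactly $\lfloor kN\rfloor$ eigenvalues below a wall $x>0$. For $0<k<1$, every limit point as $N\to\infty$ has three properties: (i) if $k>1/2$, its support is the whole real line; (ii) if $k\le1/2$, it has exactly one gap, the interval $(-(r-1)x,\,x)$ with $r=\lfloor 1/k\rfloor$; (iii) its density is bounded near the wall and, if $k\le 1/2$, bounded away from zero just above it. The gap depends on neither the mean degree nor the variance, and its lower edge jumps at $k=1/3,1/4,\dots$. The proofs are rigorous and use no replica assumption. We do not prove that the limit point is unique.

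---

Rare samples of a random matrix ensemble can have spectra very different from the typical one. A standard way to select them is to fix the *index*, the number of eigenvalues below a threshold $x$. When the matrix models the Hessian of an energy landscape, this fixes the number of unstable or soft directions [1]. The mean eigenvalue distribution of the selected samples is the *conditioned spectral density* (CSD). For the invariant Gaussian ensembles it follows from the Coulomb fluid method: an atypical index splits the spectrum in two, and the density diverges at the wall [2].

Pérez Castillo and Metz [3], building on [4], computed the CSD of sparse matrices under a replica-symmetric assumption. For Erdős–Rényi graphs with Gaussian weights they found a spectrum in one piece and no accumulation at the wall. They also noticed an obstruction. A locally tree-like graph has an asymptotically symmetric spectrum, so for $x>0$ the fraction $k$ of eigenvalues below $x$ cannot fall under $1/2$. They inferred a transition at some undetermined $k_c\ge1/2$, beyond which the limiting ensemble is empty. Later replica work [5] and the rigorous large deviation principles at speed $N$ [6–8] likewise describe only tree-like samples.

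At large finite $N$, however, every $k\in(0,1)$ has positive probability, so the CSD is defined on both sides of the obstruction. Where do the eigenvalues go when the constraint forbids a symmetric spectrum? In this Letter we show that they leave an interval whose length is an integer multiple of $x$.

Let $M$ be an $N\times N$ real symmetric matrix with zero diagonal. The entries above the diagonal are independent. Each is zero with probability $1-c/N$, and otherwise is a centered Gaussian of variance $\sigma^2$. Let $\mathcal I$ be the number of eigenvalues $\lambda_i$ below $x$, put $m=\lfloor kN\rfloor$, and define

$$
\rho_N=\mathbb E\Big[\frac1N\sum_{i=1}^N\delta_{\lambda_i}\;\Big|\;\mathcal I=m\Big].
$$

**Theorem.** *Fix $c,\sigma,x>0$ and $0<k<1$. The sequence $\rho_N$ is tight, and every weak limit point $\rho$ has the following properties.*

*(i) If $k>1/2$, then $\operatorname{supp}\rho=\mathbb R$.*

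*(ii) If $k\le1/2$ and $r=\lfloor1/k\rfloor$, then*

$$
\operatorname{supp}\rho=\big(-\infty,\,-(r-1)x\,\big]\;\cup\;\big[\,x,\infty\big).
$$

*(iii) On $\mathbb R\setminus\{0\}$, $\rho$ has a density bounded by $C/|\lambda|$, where $C=C(c,\sigma,x,k)$. If $k\le 1/2$, this density is bounded away from zero on compact subsets of $[x,\infty)$.*

The first few phases are:

| Fraction below the wall | Gap |
|---|---|
| $1/2<k<1$ | none |
| $1/3<k\le1/2$ | $(-x,x)$ |
| $1/4<k\le1/3$ | $(-2x,x)$ |
| $1/5<k\le1/4$ | $(-3x,x)$ |

We outline the argument here and give the proofs in the Supplemental Information.

A set of vertices that spans no short cycle has a nearly symmetric spectrum. By interlacing, such a set has at most about $2kN$ vertices. For $k<1/2$ the graph must therefore contain many short cycles, and each independent one costs a factor of order $1/N$. We find the cheapest arrangements. For $1/3<k<1/2$ the cycles are essentially disjoint. For $k\le1/3$ almost all vertices lie in disjoint cliques of sizes $r$ and $r+1$, joined to one another in a locally tree-like way.

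This step has several antecedents. Costs of order $N\ln N$ were found in [9] for covering a sparse graph with triangles, and a single clique drives large deviations of the top eigenvalue in the present ensemble [10]. Moment bounds on the inertia of graphs without short cycles appear in [11]. Our combinatorial lemma adapts the potential method of Alon, Kahn and Seymour [12]. For $r=4$ it is a short-cycle and stability version of an inequality of Shi and Xu [13].

On a tree of $r$-cliques, the matrix and $r-1$ of its gauge transforms sum to zero, as in a known proof of Hoffman's chromatic bound [14]. If a fraction $1-1/r$ of the spectrum lies above $x$, this identity pushes the rest below $-(r-1)x$. This produces the gap.

To show that the gap is no wider, we prove that a positive fraction of the $r$-cliques are isolated. This is delicate for $k<1/2$, because an error of $o(N)$ in the index can cost more than any factor $e^{O(N)}$. We therefore detach many cliques at once while controlling the index exactly, using the barrier method of Batson, Spielman and Srivastava [15]. The upper bound in (iii) is a conditioned Wegner estimate [16], based on the scaling idea used for random hopping models [17]. Part (i) uses the large deviation principle of [7,8].

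In summary, two features reported in [3], a spectrum in one piece and no accumulation at the wall, hold for all $1/2<k<1$. The second persists for $k\le 1/2$, but the first fails. The proof also shows that $\mathbb P(\mathcal I=m)\ge e^{-O(N)}$ exactly when $k\ge1/2$, so $k_c=1/2$. This point is the first of infinitely many at which the support changes abruptly. Convergence of $\rho_N$, the shape of $\rho$ inside its support, and the corresponding questions for sparse Wishart matrices are not settled here.

---

# Supplemental Information

## S1. Conventions and a planting inequality

Rescale so that $\sigma=1$, and put $p=c/N$. We write $G$ for the graph of $M$, $M_S$ for a principal submatrix, and $\mathcal I_E(\cdot)$ for the number of eigenvalues below $E$. Positive constants $C,\gamma$ may change from line to line. Unless stated otherwise they depend only on $c,x,k$. Set

$$
h_u=\sum_{v\sim u}(1+M_{uv}^2),\qquad H=\sum_u h_u .
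$$

For a standard Gaussian $J$, the number $b=\mathbb E\,e^{(1+J^2)/3}$ is finite. Hence $\mathbb E\,e^{H/6}\le e^{CN}$.

For a connected graph $K$ with $e(K)$ edges, let $\beta(K)=e(K)-|K|+1$. A weighted clique is *tight* if it has exactly one eigenvalue below $x$. The clique $K_j$ with all weights $-t$ has eigenvalues $-(j-1)t,t,\dots,t$. So a Gaussian clique is tight with positive probability.

Consider a list of cliques $Q_1,Q_2,\dots$ of bounded size, with $j\le N$ vertices in total. Each comes with a condition on its weights that has probability at least $\gamma$. Let $\mathcal E$ be a permutation-invariant event for the matrix of size $N-j$ with the same $p$. A *placement* is a list of distinct components of $M$ matching the $Q_i$ and their conditions, such that the rest of $M$ lies in $\mathcal E$.

Since $N!/(N-j)!\ge(N/e)^j$ and $(1-p)^{jN}\ge e^{-Cj}$, the expected number of placements is at least $e^{-Cj}\,\mathbb P(\mathcal E)\prod_iN^{1-\beta(Q_i)}$. Suppose that every matrix with a placement has at most $y_i$ components matching $Q_i$. Then

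$$
\mathbb P(\text{a placement exists})\ \ge\ e^{-Cj}\,\mathbb P(\mathcal E)\prod_i\frac{N^{1-\beta(Q_i)}}{y_i}. \tag{1}
$$

One may always take $y_i=N$.

## S2. Graphs without large acyclic sets

Fix $L\ge3$. A cycle is *short* if its length is at most $L$. A vertex set is *acyclic* if it spans no short cycle, and $a(\cdot)$ denotes the largest size of an acyclic subset. Fix $r\ge2$ and put $B=(r-1)(r+2)/4$.

**Lemma 1.** *Let $G$ be any graph on $n$ vertices, and let $a=a(G)$. There are a family $\mathcal Q$ of disjoint vertex sets, called blocks, with union $U$, and a set $T$ of edges not inside blocks, with these properties.*

*(a) The blocks induce $K_r$ or $K_{r+1}$ if $r\ge3$, and single vertices or short cycles if $r=2$. Every short cycle inside $U$ lies in one block.*

*(b) If $T$ is removed, its edges can be restored one at a time so that each closes a short cycle.*

*(c) Put $\beta=\sum_{Q\in\mathcal Q}\beta(Q)$, $a_{\mathcal Q}=\sum_{Q\in\mathcal Q}a(Q)$ and*

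$$
s=\beta+|T|+Ba-(r-1)n .
$$

*Then $s\ge0$. The nonnegative numbers $n-|U|$, $|T|$ and $a-a_{\mathcal Q}$ are $O(s)$, with constants depending only on $r$.*

*Proof.* The *link* of $u$ is the graph on its neighbors in which $v,w$ are adjacent when $v,u,w$ are consecutive on a short cycle. Let $X(u)-1$ be the number of edges in a spanning forest of the link. Call $u,w$ *partners* if the edge $uw$ lies on a short cycle. The following facts are immediate.

- If $X(u)=j\ge2$, then $u$ has between $j$ and $2j-2$ partners, and each component of its link has at most $j$ vertices.
- Deleting a vertex never increases $X$, and it strictly decreases $X$ at each partner.
- If $X\le2$ everywhere, the short cycles are disjoint and induced.
- If $X\le j$ everywhere and $j\ge2$, a short cycle that meets a copy of $K_{j+1}$ stays inside it. In particular these copies are disjoint.

Repeatedly delete a vertex with the largest $X$, until $X\equiv1$. The *level* of a deleted vertex is its value of $X$ at deletion. Let $\kappa$ be the sum of $(\text{level}-1)$ over deleted vertices. Let $G_j$ be the first graph in the process with $X\le j$, let $n_j$ be its order, and put $d_j=n_j-n_{j-1}$. For now define $s=\kappa+Ba-(r-1)n$. We check at the end that $\kappa=\beta+|T|$.

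*A potential.* Put

$$
V(j)=\frac{j-2}{2}+\frac{r(r+1)}{2(j+1)}\quad(1\le j\le r),\qquad V(j)=r-1\quad(j>r),
$$

and $\delta_j=V(j-1)-V(j)$. Then $V(1)=B$, $V\ge r-1$, $\delta_2>\dots>\delta_r=0$, and

$$
j-1-V(j)+j\delta_j=(j-r)_+ .
$$

Let $\Psi$ be the sum of $V(X(u))$ over the remaining vertices, plus the sum of $(\text{level}-1)$ over those already deleted. When a vertex of level $j$ is deleted, let $g_u\ge0$ be the increase of $V(X(u))$. At least $j$ partners have $g_u\ge\delta_j$. So $\Psi$ increases by at least

$$
(j-r)_++\sum_u(g_u-\delta_j)_+ . \tag{2}
$$

Now $\Psi$ starts at or above $(r-1)n$ and ends at $\kappa+Bn_1$. Thus $s$ is the sum of three nonnegative terms: the initial excess, the total increase, and $B(a-n_1)$. It follows that $s\ge0$, $a-n_1=O(s)$ and $n-n_r\le s$.

*The blocks.* If $r=2$, take the short cycles of $G_2$ and its remaining single vertices.

Let $r\ge3$ and $2\le j\le r-1$. Consider a vertex with $X<j$ in $G_j$. If it had $X<j$ at the start, it contributes at least $\delta_{r-1}$ to the initial excess. Otherwise it dropped below $j$ at a step of higher level, and contributed at least $\delta_j-\delta_{j+1}$ to (2). Hence all but $O(s)$ vertices of $G_j$ have $X=j$. Comparing $\Psi$ at $G_j$ and $G_{j-1}$ gives $\delta_j(n_{j-1}-jd_j)=O(s)$. Therefore

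$$
d_j=n_1/2+O(s),\qquad n_j=(j+1)n_1/2+O(s)\qquad(2\le j\le r-1). \tag{3}
$$

We claim that, for these $j$, the graph $G_j$ contains $n_1/2+O(s)$ copies of $K_{j+1}$. The graph $G_2$ has $d_2$ disjoint short cycles and $3d_2+O(s)$ vertices, which proves the case $j=2$.

Let $3\le j\le r$ and assume the claim for $j-1$. Each vertex of level $j$ has $X=j$ both in $G_j$ and at its deletion. So no two of them are partners in $G_j$. Form a set $S$ by choosing two vertices uniformly and independently from each copy of $K_j$ in $G_{j-1}$. Add to $S$ every vertex of level $j$ whose link in $G_j$ has no edge inside $S$. The resulting set is acyclic.

Suppose $w$ has level $j$ and does not complete any of these copies to a $K_{j+1}$. Its partners meet at most $2j$ copies. In each copy the chosen pair can avoid them, unless the copy contains $j-1$ partners, in which case the pair can contain just one. Partners in one copy are mutually adjacent in the link. Two groups of $j-1$ partners lie in different components of the link, because $2j-2>j$. So $w$ is added with probability at least $\binom j2^{-2j}$.

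Both $|S|$ and $a$ equal $n_1+O(s)$. Hence all but $O(s)$ vertices of level $j$ complete a copy, and distinct vertices complete distinct copies. For $j<r$, this and (3) prove the claim. For $j=r$, take as blocks the copies of $K_r$ in $G_{r-1}$, each with its completing vertex of level $r$ if it has one. Then (a) holds and $n-|U|=O(s)$.

*The set $T$.* For each deleted $w\notin U$, take a rooted spanning forest of its link at deletion. Put into $T$ the edges from $w$ to the non-root vertices. Restoring these in reverse order of deletion, with parents before children, proves (b).

The deleted vertices of a block $Q$ contribute exactly $\beta(Q)$ to $\kappa$, so $\kappa=\beta+|T|$. Each block also satisfies $\beta(Q)+Ba(Q)=(r-1)|Q|$. Thus

$$
s=|T|+B(a-a_{\mathcal Q})-(r-1)(n-|U|).
$$

Since $a\ge a_{\mathcal Q}$ by (a), this gives (c). ∎

## S3. Structure of the conditioned graph

In S3–S5 we assume $k\le1/2$ and put $r=\lfloor1/k\rfloor$. We first condition on $\mathcal I\le m$. Set

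$$
\ell=\ln N,\qquad \Delta=\lceil\ell^{1.2}\rceil,\qquad L=2\lceil\ell^{0.8}\rceil ,
$$

and call $u$ *light* if $h_u\le\Delta$.

**Lemma 2.** *If $F$ is an acyclic set of light vertices, then $\mathcal I_x(M_F)\ge|F|/2-O(N/\ell^2)$.*

*Proof.* Closed walks in $F$ of length at most $L$ trace out trees. So the odd moments of $M_F$ below order $L$ vanish, and the $L$th moment can be computed on the universal cover. On a rooted tree the operator is $Z+Z^T$, where $Z$ sends each vertex to its children and $\|Z\|\le\sqrt\Delta$. Hence $\operatorname{Tr}M_F^L\le|F|(2\sqrt\Delta)^L$.

Take an even Schwartz probability density $\psi$ whose Fourier transform is supported in $[-1,1]$. Let $\Omega=\ell^{0.1}$ and $g(\lambda)=\int_{\Omega\lambda}^\infty\psi$. Then $g-\frac12$ is odd, $|g^{(L)}|\le\Omega^L$, and $g\le\mathbf 1_{(-\infty,x)}+O(\ell^{-2})$. Taylor's formula gives

$$
\operatorname{Tr}g(M_F)\ge|F|\Big(\frac12-\big(2e\sqrt\Delta\,\Omega/L\big)^L\Big).
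$$

The last power is $O(\ell^{-2})$. ∎

Apply Lemma 1 to the graph induced on the light vertices, of which there are $n\ge N-H/\Delta$. Put

$$
s_*=s+B(2m-a)_+,\qquad \varphi=r-1-2Bk .
$$

Note that $\varphi=0$ for $k=1/2$ and $\varphi>0$ for $k<1/2$.

**Proposition 3.** *We have $\mathbb P(\mathcal I\le m)=N^{-\varphi N}e^{O(N)}$ and*

$$
\mathbb E\big[e^{H/8}N^{s_*/2}\,\big|\,\mathcal I\le m\big]\le e^{CN}. \tag{4}
$$

*Proof.* For large $N$ we have $rm\le N\le(r+1)m$. Plant $m$ tight cliques of sizes $r$ and $r+1$ on all $N$ vertices. Their total $\beta$ is $\varphi N+O(1)$, so (1) gives $\mathbb P(\mathcal I=m)\ge N^{-\varphi N}e^{-CN}$.

On $\{\mathcal I\le m\}$, Lemma 2 and interlacing give $a\le2m+O(N/\ell^2)$. Hence

$$
\beta+|T|\ge\varphi N+s_*-O(H/\Delta+N/\ell^2).
$$

Since $\ell/\Delta\to0$ and $|T|=O(s)$, on this event

$$
N^{\varphi N}e^{H/8}N^{s_*/2}\le e^{N}e^{H/6}N^{\beta+(1-\gamma)|T|}.
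$$

It suffices to show that the right side has expectation $e^{O(N)}$.

Split the edges of $G$ into those inside blocks, those of $T$, and a remaining graph $G_0$. Sum over all possible splittings and then average over the weights. The expectation is at most

$$
e^N\sum_{G_0}(bp)^{e(G_0)}\sum_{\mathcal Q}(bp)^{e(\mathcal Q)}N^{\beta}\sum_T\big(bpN^{1-\gamma}\big)^{|T|},
$$

where single-vertex blocks are not recorded. We bound the three sums in turn.

The first is $(1+bp)^{\binom N2}=e^{O(N)}$.

In the second, $e(\mathcal Q)\le rN$, so replacing $bp$ by $1/(2N)$ costs $e^{O(N)}$. The possible copies of a block $Q$ then have total weight at most $2^{-e(Q)}N$. The sum is therefore at most $e^{O(N)}\exp\big(N\sum_Q2^{-e(Q)}\big)=e^{O(N)}$, where $Q$ runs over isomorphism types.

For the third, number the edges at each vertex, listing those of $G-T$ first in a canonical order. Record an edge $uv\in T$ by the vertex $u$, the numbers of the edge at $u$ and $v$, and the numbers along the path from $u$ to $v$ given by Lemma 1(b). All these numbers are at most $\Delta$. Given $G-T$, the unordered set of records determines $T$: repeatedly insert any edge whose path can already be followed. There are $N\Delta$ pairs consisting of a vertex and an edge number, and each starts at most one record. So the third sum is at most

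$$
\big(1+CN^{-\gamma}(\Delta+1)^{L}\big)^{N\Delta}=e^{o(N)},
$$

because $(\Delta+1)^L=N^{o(1)}$. ∎

Call $M$ *regular* if $\mathcal I\le m$, $H\le C_0N$ and $s_*\le C_0N/\ell$. By (4) we can fix $C_0$ so that, given $\mathcal I\le m$, the matrix is regular with probability at least $1-e^{-N}$. Uniformly over regular matrices,

$$
|U|=N-o(N),\qquad a_{\mathcal Q}=2m+o(N),\qquad \mathcal I=m-o(N). \tag{5}
$$

For $r\ge3$ there are thus $m+o(N)$ blocks, of which $((r+1)k-1)N+o(N)$ have size $r$. For $r=2$ there are $(1-2k)N+o(N)$ cycle blocks.

## S4. The gap

**Lemma 4.** *Fix $\varepsilon>0$. A regular matrix has at least $m-o(N)$ eigenvalues in $(-\infty,-(r-1)(x-\varepsilon)]$. If $F$ consists of a largest acyclic subset of each block, then $M_F$ has at least $m-o(N)$ eigenvalues in $(-\infty,-x+\varepsilon]$.*

*Proof.* We treat two cases together. Either $t=2$ and $S=F$, or $t=r\ge3$ and $S$ consists of $r$ vertices from each block. In both, $|S|=tm+o(N)$.

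Define an antisymmetric $\mathbb Z_t$-valued function $\tau$ on the oriented edges inside $S$. In the second case, label the vertices of each clique bijectively by $\mathbb Z_t$, and let $\tau$ on clique edges be the difference of labels. On all other edges let $\tau=\pm1$. Define Hermitian matrices

$$
M^{(j)}_{uv}=e^{2\pi i j\tau(u,v)/t}M_{uv}\qquad(u,v\in S).
$$

Since $\tau$ never vanishes,

$$
M_S=-\sum_{j=1}^{t-1}M^{(j)} . \tag{6}
$$

By Lemma 1(a), $\tau$ sums to zero along every closed walk of length at most $L$. Delete the at most $C_0N/A$ vertices with $h_u>A$. What remains of $M^{(j)}$ and of $M_S$ has norm at most $A$, and their moments agree up to order $L\to\infty$. Polynomial approximation and interlacing, followed by $A\to\infty$, give

$$
\mathcal I_{x-\varepsilon}(M^{(j)})\le m+o(N).
$$

So each quadratic form $M^{(j)}$ is at least $x-\varepsilon$ on a subspace of codimension at most $m+o(N)$. The intersection of these $t-1$ subspaces has dimension at least $m-o(N)$. On it, (6) shows that the form $M_S$ is at most $-(t-1)(x-\varepsilon)$. Interlacing finishes the proof. ∎

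## S5. Isolated cliques

For $0<E<x$, let $f_E$ be the continuous function that equals $1/(\lambda-E)$ outside $(0,x)$ and is linear on $[0,x]$. Thus $-1/E\le f_E\le1/(x-E)$.

**Lemma 5.** *If $f_E(M)$ is negative definite on a $d$-dimensional space of vectors supported on $S$, then $\mathcal I_E(M_{S^c})\le\mathcal I-d$.*

*Proof.* Replace the eigenvalues of $M$ in $(0,x)$ by $0$, obtaining $\tilde M\preceq M$. The matrix $Z=\tilde M-E$ has $\mathcal I$ negative eigenvalues, and $Z^{-1}\preceq f_E(M)$. The image of the given space under $Z^{-1}$ is negative definite for $Z$. It is also $Z$-orthogonal to all vectors supported on $S^c$. So $Z_{S^c}$ has at most $\mathcal I-d$ negative eigenvalues, and the same holds for $M_{S^c}-E\succeq Z_{S^c}$. ∎

Below, $K$ is either $K_r$, with $q=1$, or, when $r=2$, a cycle of length at least 4, with $q=\lfloor|K|/2\rfloor$. Say that $M$ has property $\mathcal P(K,A,E)$ if $G$ contains at least $N/A$ disjoint copies of $K$, each satisfying two conditions:

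- its vertices have $h_u\le A$;
- the principal submatrix of $f_E(M)$ on it has $q$ eigenvalues at most $-1/A$.

**Lemma 6.** *Every sequence of regular matrices with $N\to\infty$ has a subsequence, a graph $K$ and an integer $A$ such that, for each fixed $E\in[x/2,x)$, property $\mathcal P(K,A,E)$ holds for all large $N$ in the subsequence.*

The point is that $A$ does not depend on $E$.

*Proof.* We use standard facts about local convergence [18,19]. If $h_u$ is uniformly integrable for a uniform root $u$, a subsequence converges locally to a unimodular weighted graph, and sets of $o(N)$ vertices are not seen in the limit. The limiting operator is almost surely essentially self-adjoint on finitely supported vectors, since its closure is symmetric and affiliated with a finite von Neumann algebra. By strong resolvent convergence, for bounded continuous $f$ the entries of $f(M)$ near the root converge in law jointly with the graph.

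*The limit.* Pass to a subsequence along which the law of $h_u$ converges. Delete the vertices outside $U$ and those with $h_u>A_N$, where $A_N\to\infty$ slowly enough to make $h$ uniformly integrable. This removes $o(N)$ vertices, so eigenvalue counts change by $o(N)$. The change in $f_E(M)$ has squared Hilbert–Schmidt norm $o(N)$. Indeed, this holds for polynomials in $(M\pm i)^{-1}$ by a rank bound, and these approximate $f_E(M)$ uniformly.

Choose $F$ as in Lemma 4, uniformly and independently in each block, and take a local limit with $F$ as a mark. Let $\mathbf M$ be the limiting operator. Every cycle of the limit lies in a finite block of the kind in Lemma 1(a), and all other edges are bridges. The set $F$ induces a forest. Given the unmarked limit, each vertex on a cycle lies outside $F$ with positive probability.

By Lemma 4 and $\mathcal I\le m$, the expected spectral measures of $\mathbf M$ and $\mathbf M_F$ vanish on $(-x,x)$. By unimodularity, almost surely neither operator has spectrum there. Let $R(z)$ and $R^F(z)$ be their resolvents. Then $f_E(\mathbf M)=R(E)$.

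*Positivity.* At finite $N$, and for $E$ outside a countable set, the Schur complement formula shows that

$$
(M-E)^{-1}-\big((M_F-E)^{-1}\oplus0\big)
$$

has $\mathcal I_E(M)-\mathcal I_E(M_F)=o(N)$ negative eigenvalues. Both $M$ and $M_F$ have $o(N)$ eigenvalues in $(0,x)$. So the bounded matrix $f_E(M)-(f_E(M_F)\oplus0)$ also has $o(N)$ negative eigenvalues, and its negative part has trace $o(N)$. Passing to the limit and using continuity in $E$,

$$
R(E)\succeq R^F(E)\oplus0\qquad(0<E<x).
$$

The spectral measure $\mu_v$ of a vertex $v$ in the forest is symmetric, so $R^F_{vv}(E)=\int E(\lambda^2-E^2)^{-1}d\mu_v>0$. Hence $R_{vv}\ge0$ on $(0,x)$ for every vertex $v$. As $R_{vv}$ is strictly increasing, it is in fact positive. Moreover $R$ does not depend on $F$, so

$$
R_{uu}R_{vv}-R_{uv}^2\ge0\quad\text{on }(0,x)\text{ whenever }u\text{ lies on a cycle}. \tag{7}
$$

*Cavity terms.* The resolvent with $u$ deleted has entries $R^{(u)}_{vw}=R_{vw}-R_{vu}R_{uw}/R_{uu}$. These continue analytically from the upper half-plane to $(0,x)$, and their real quadratic forms are nondecreasing there. Schur's formula gives

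$$
\sum_{v,w}\mathbf M_{uv}R^{(u)}_{vw}(E)\mathbf M_{wu}=-E-\frac1{R_{uu}(E)}<-E. \tag{8}
$$

The left side splits into one term for the block of $u$ and one term $\Sigma_{uv}=\mathbf M_{uv}^2R^{(u)}_{vv}$ for each bridge $uv$. These finitely many terms are nondecreasing and have negative sum. So each is bounded on $[x/2,x)$.

Let $Q$ be a block containing a cycle. By (7), $\Sigma_{uv}\ge0$ for every bridge at $u\in Q$. Distinct bridges lead to distinct components of the complement of $Q$. Hence the restriction $R_Q$ satisfies

$$
R_Q(E)^{-1}=\mathbf M_Q-E-\operatorname{diag}\Big(\sum_v\Sigma_{uv}(E)\Big)_{u\in Q}.
$$

This matrix is bounded uniformly on $[x/2,x)$, and its form is at most $-E$ on any independent set of $Q$. So if $Q$ is a copy of $K$, then $R_Q(E)$ has $q$ negative eigenvalues that stay away from zero uniformly in $E$.

Now let $r=2$ and let $u$ lie on no cycle. By (8), some neighbor $v$ has $\lim_{E\uparrow x}\Sigma_{uv}(E)<0$. We have $R_{uv}=-R_{uu}\mathbf M_{uv}R^{(u)}_{vv}$. So the vector $\xi=e_v+\mathbf M_{uv}R^{(u)}_{vv}e_u$ has bounded norm and satisfies $\xi^TR\,\xi=R^{(u)}_{vv}$. The restriction of $R(E)$ to this copy of $K_2$ therefore has a negative eigenvalue that stays away from zero.

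*Return to finite $N$.* If $r\ge3$, the root lies in a block $K_r$ with positive probability, since $(r+1)k>1$. If $r=2$, the root lies in no triangle with positive probability, since $3(1-2k)<1$.

Thus for some $K$ and $A'$ the following has positive probability: the root lies in a copy of $K$ with degrees below $A'$, on which $R(E)$ has $q$ eigenvalues below $-1/A'$ for all $E\in[x/2,x)$. For each fixed $E$, local convergence gives a number of such copies at finite $N$ that is linear in $N$, with a constant independent of $E$. The degree bound lets us keep a fixed fraction of them that are disjoint.

Finally restore the deleted vertices. Discard the $o(N)$ copies on which $f_E(M)$ changes by more than $1/(2A')$ in norm, and the at most $C_0N/A$ copies containing a vertex with $h_u>A$. A large $A$ then works. ∎

The next lemma is a counting form of the barrier argument of [15].

**Lemma 7.** *Let $\Gamma\succeq0$ consist of $n\times n$ blocks of size $q$. Suppose $\|\Gamma\|\le\Lambda$ with $\Lambda\ge1$, and $\Gamma_{ii}\preceq1-\zeta$ for all $i$, where $\zeta>0$. If $j\le\zeta^2n/(128q\Lambda)$, then at least $(n/2)^j$ sequences $S$ of $j$ distinct indices satisfy $\Gamma_S\prec1$.*

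*Proof.* Start with $S$ empty and $\theta=1-\zeta/2$. Each step adds one index and raises $\theta$ by $\omega=32\Lambda/(\zeta n)$, so $\theta\le1$ throughout. We maintain

$$
\Gamma_S\prec\theta,\qquad \Phi:=\operatorname{Tr}(\theta-\Gamma_S)^{-1}\le4q|S|/\zeta .
$$

Put $D=(\theta+\omega-\Gamma_S)^{-1}$. Then $\operatorname{Tr}D\le\Phi-\omega\operatorname{Tr}D^2$. Also $\sum_i\Gamma_{Si}\Gamma_{iS}=(\Gamma^2)_S\preceq\Lambda\Gamma_S\preceq\Lambda$. By Markov's inequality, at least $n/2$ indices $i\notin S$ satisfy

$$
\operatorname{Tr}\big(\Gamma_{iS}D^t\,\Gamma_{Si}\big)\le(8\Lambda/n)\operatorname{Tr}D^t\qquad(t=1,2).
$$

For $t=1$ the right side is at most $\zeta/4$. So the Schur complement $\theta+\omega-\Gamma_{ii}-\Gamma_{iS}D\Gamma_{Si}$ is at least $\zeta/4$. By block inversion, the new value of $\Phi$ is at most

$$
\operatorname{Tr}D+\frac4\zeta\Big(q+\frac{8\Lambda}n\operatorname{Tr}D^2\Big)\le\Phi+\frac{4q}\zeta .
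$$

Both conditions are preserved. ∎

**Proposition 8.** *Given $\mathcal I\le m$, with probability at least $1-e^{-\gamma N}$ there are at least $\gamma N$ components that are tight copies of $K_r$. Moreover, $\mathbb P(\mathcal I=m\mid\mathcal I\le m)=e^{-o(N)}$.*

*Proof.* Let $Y$ count all components isomorphic to $K_r$. Fix $K$ and $A$, and let $E=x-\eta$ with $0<\eta\le x/2$. Constants may now depend on $K$ and $A$, but not on $\eta$.

Suppose $M$ is regular and has $\mathcal P(K,A,E)$. Let the columns of $\Xi$ be the $q$ orthonormal eigenvectors from each copy, extended by zero. Lemma 7 applies to

$$
\Gamma=1+\tfrac x2\,\Xi^Tf_E(M)\,\Xi ,
$$

with $\Lambda=x/\eta$, $\zeta=x/(2A)$ and $j=\lfloor\gamma_1\eta N\rfloor$ for a constant $\gamma_1>0$. Let $\mathcal B(K,A)$ be the event that $M$ is regular, has $\mathcal P(K,A,E)$, and has $Y\le j$.

On $\mathcal B(K,A)$, Lemmas 5 and 7 give at least $(N/2A)^j$ lists of $j$ disjoint copies of $K$ whose removal leaves a matrix in

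$$
\mathcal E=\{\mathcal I_E\le m-qj,\ \ H\le C_0N,\ \ Y\le Cj\}.
$$

The bound on $Y$ holds because the removed vertices have degree at most $A$. The unconditioned expected number of such lists is at most $(N^{|K|}p^{e(K)})^j\,\mathbb P(\mathcal E)$. Hence

$$
\mathbb P(\mathcal B(K,A))\le\big(CN^{-\beta(K)}\big)^j\,\mathbb P(\mathcal E).
$$

Multiplying all weights by $x/E$ maps $\mathcal E$ into $\mathcal E'=\{\mathcal I_x\le m-qj,\ Y\le Cj\}$. The Jacobian is at least 1. Since $H\le C_0N$, the Gaussian density drops by a factor of at most $e^{C\eta N}\le e^{C'j}$. So $\mathbb P(\mathcal E)\le e^{Cj}\,\mathbb P(\mathcal E')$.

Now replace each removed copy by $q$ isolated tight cliques. If $K=K_r$, use $K_r$. For an even cycle use $q$ edges, and for an odd cycle use $q-1$ edges and a triangle. Each replacement includes a $K_r$ and has total $\beta$ at most $\beta(K)$. Apply (1) with $y_i=Cj$ for one $K_r$ in each replacement, and $y_i=N$ for the other cliques:

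$$
\mathbb P(\mathcal I\le m)\ge e^{-Cj}\big(N^{1-\beta(K)}/j\big)^j\,\mathbb P(\mathcal E').
$$

Together these bounds give

$$
\mathbb P\big(\mathcal B(K,A)\mid\mathcal I\le m\big)\le(C\eta)^j .
$$

Fix $\eta=\eta(K,A)$ so small that this is at most $e^{-j}$.

Enumerate the countably many events $\mathcal B(K,A)$. There is an $i$ such that, for $N\ge i$, every regular matrix with $Y\le N/i$ lies in one of the first $i$ events. Otherwise, choosing a counterexample for each $i$ would give a sequence contradicting Lemma 6. So $Y>N/i$ except with exponentially small conditional probability.

Suppose $y$ of these components are not tight. Each has at least two eigenvalues below $x$ and contains at most two vertices of an acyclic set. For regular $M$, Lemma 2 applied to the rest of the graph gives $m\ge2y+(m-y)-o(N)$. So $y=o(N)$, which proves the first assertion.

By this and (5), for some $0\le t=o(N)$ the event that $\mathcal I=m-t$ and there are at least $t$ tight $K_r$ components has probability at least $\mathbb P(\mathcal I\le m)/(2N)$. By a union bound, its probability is at most

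$$
\big(CN^{1-\beta(K_r)}\big)^t\,\mathbb P(\mathcal E'')/t! ,
$$

where $\mathcal E''$ says that the matrix of size $N-rt$ has index $m-2t$.

A Gaussian $K_r$ has index exactly 2 with positive probability: weakly couple a vertex to a tight $K_{r-1}$. Planting $t$ such cliques by (1) gives

$$
\mathbb P(\mathcal I=m\mid\mathcal I\le m)\ge\frac{t!}{2N\,(CN)^t}=e^{-o(N)} .
$$

This proves the second assertion. ∎

## S6. A Wegner estimate under conditioning

Let $\mathbb P_w$ be the law of $M$ reweighted by $w$. We allow $w=\mathbf 1\{\mathcal I\le m\}$ with $k\le1/2$, or $w=e^{-\alpha|\mathcal I-m|}$ with fixed $\alpha\ge0$. In the first case put $\alpha=0$. Constants may depend on $\alpha$. In both cases $\mathbb E_we^{H/8}\le e^{CN}$, by (4) or by $w\ge e^{-\alpha N}$.

**Lemma 9.** *Let $W$ be a bounded interval at distance $d_W>0$ from the origin, and let $n_W$ count the eigenvalues in $W$. For $\theta\ge0$,*

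$$
\ln\mathbb E_w\,e^{\theta n_W}\le Ce^{3\theta}N|W|/d_W .
$$

*Proof.* Let $\mathbb E_\theta$ include the further weight $e^{\theta n_W}$, normalized. Let $g(\lambda)$ be the fraction of $W$ lying between $0$ and $\lambda$.

Fix a vertex $u$. Condition on the graph, on the weights not incident to $u$, and on the direction of row $u$. If $u$ has degree $d\ge1$, the only remaining variable is $t=\ln\|Me_u\|$. Its unweighted density is $\pi(t)\propto\exp(td-e^{2t}/2)$.

Each analytic eigenvalue branch, with unit eigenvector $\psi$, satisfies $\lambda'=2\lambda\psi(u)^2$. So $\mathcal I$ is nonincreasing in $t$, and $\Phi_u(t)=\operatorname{Tr}g(M)$ satisfies, almost everywhere,

$$
\Phi_u'=\frac2{|W|}\sum_{\lambda_i\in W}|\lambda_i|\,\psi_i(u)^2\ge0 .
$$

By interlacing with the matrix without $u$, both $\Phi_u$ and $\mathcal I$ vary by at most 1 as $t$ ranges over $\mathbb R$, and $n_W$ varies by at most 2. The conditional density of $t$ is thus $\pi$, restricted to an interval $(t_*,\infty)$ with $t_*\ge-\infty$, times a function whose values differ by a factor of at most $e^{\alpha+2\theta}$. Integration by parts gives

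$$
\int_{t_*}^\infty\Phi_u'\,\pi=\int_{t_*}^\infty\big(\Phi_u-\Phi_u(t_*)\big)(e^{2t}-d)\,\pi\le\int_{t_*}^\infty e^{2t}\pi .
$$

Hence $\mathbb E_\theta\Phi_u'\le e^{\alpha+2\theta}\,\mathbb E_\theta\|Me_u\|^2$, with isolated vertices contributing zero. Summing over $u$,

$$
\frac{2d_W}{|W|}\,\mathbb E_\theta n_W\le e^{\alpha+2\theta}\,\mathbb E_\theta H .
$$

By Jensen's inequality, $\mathbb E_\theta H\le8\ln\mathbb E_\theta e^{H/8}\le C(1+\theta)N$. Since $\mathbb E_\theta n_W$ is the derivative of $\ln\mathbb E_we^{\theta n_W}$, integrating in $\theta$ proves the lemma. ∎

## S7. The range $k>1/2$

Fix a continuous, compactly supported $\chi:(0,\infty)\to[0,1]$ with maximum 1. Let $Y_\chi$ be the sum of $\chi(|M_{uv}|)$ over isolated edges $uv$.

**Proposition 10.** *Let $1/2<k<1$. For some $\alpha$, the weight $w=e^{-\alpha|\mathcal I-m|}$ satisfies $\mathbb P_w(\mathcal I=m)=e^{-o(N)}$. For some $\varepsilon=\varepsilon(\chi)>0$, we have $\mathbb P(Y_\chi\le\varepsilon N\mid\mathcal I=m)\to0$.*

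*Proof.* We use the following result ([8], Secs. 2 and 5; see also [7]). The empirical neighborhood distribution of $G(N,c/N)$ with i.i.d. real edge weights satisfies a large deviation principle at speed $N$ in the local weak topology, with a good rate function. The empirical spectral distribution extends to a continuous function of it.

By contraction, $(\operatorname{Tr}g(M)/N,\,Y_\chi/N)$ satisfies such a principle for every bounded continuous $g$. By Lemma 9 with $w=1$ and $\theta$ arbitrarily large, smoothings of $\mathbf 1_{(-\infty,x)}$ give exponentially good approximations of $\mathcal I/N$. So $(\mathcal I/N,Y_\chi/N)$ satisfies a large deviation principle on the compact set $[0,1]^2$ ([20], Theorem 4.2.16). Call its rate function $\mathcal J$.

Put $P_*=\liminf N^{-1}\ln\mathbb P(\mathcal I=m)$. Isolated vertices and tight edges on $j$ vertices can realize every integer index between $j/2$ and $j$. So (1) with $j=N$ gives $P_*\ge-C_1$ for some $C_1>0$.

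Let $d_0=\frac12\min(k-\frac12,1-k)$. Suppose $\mathcal J(k',y)\le C_1$ and $|k-k'|\le d_0\delta$, where $0<\delta\le\frac12$. Put $j=\lfloor\delta N\rfloor$ and $n=N-j$. For the matrix of size $n$, consider the event that $H\le CN$ and that both coordinates of $(\mathcal I/n,Y_\chi/n)$ lie within $d_0\delta/2$ of those of $(k',y)$.

With edge probability $c/n$ and $C$ large, this event has probability at least $e^{-N\mathcal J(k',y)-o(N)}$. Changing the edge probability to $c/N$ multiplies this by at least $(n/N)^{CN}\ge e^{-C'j}$. Restrict further to the most likely value $m'$ of the index, and call the resulting event $\mathcal E$.

For large $N$ we have $j/2\le m-m'\le j$. Planting isolated vertices and tight edges of total index $m-m'$ gives $P_*\ge-\mathcal J(k',y)-C\delta$. Taking $\delta$ as small as allowed, we obtain a constant $\alpha$ with

$$
P_*\ge-\mathcal J(k',y)-\alpha|k-k'|\qquad\text{for all }(k',y). \tag{9}
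$$

The cases $\mathcal J(k',y)>C_1$ and $|k-k'|>d_0/2$ follow from $P_*\ge-C_1$, after enlarging $\alpha$. By Varadhan's lemma, the supremum of the right side of (9) is $\lim N^{-1}\ln\mathbb E\,w$. This proves the first assertion.

For the second, lower semicontinuity of $\mathcal J$ shows that it is enough to prove $P_*>-\mathcal J(k,0)$. We may assume $\mathcal J(k,0)\le C_1$.

Repeat the construction with $(k',y)=(k,0)$. This time include $i=\lfloor d_0j/2\rfloor$ planted edges with $\chi(|M_{uv}|)\ge\frac12$ and with $|M_{uv}|$ on a fixed side of $x$. Their total index is $i$ or $2i$. Since $|m-m'-kj|\le d_0j/2+O(1)$, the other $j-2i$ vertices can still bring the index to $m$. The resulting matrix has at most $Cj$ edges of this special kind, so we may take $y_i=Cj$ for them in (1). This gives

$$
P_*\ge-\mathcal J(k,0)+\tfrac12d_0\,\delta\ln(1/\delta)-C\delta ,
$$

with $C$ depending on $\chi$. The right side exceeds $-\mathcal J(k,0)$ for small $\delta$. ∎

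## S8. Proof of the theorem

Take $w=\mathbf 1\{\mathcal I\le m\}$ if $k\le1/2$, and the weight of Proposition 10 otherwise. In both cases $\mathbb P_w(\mathcal I=m)=e^{-o(N)}$, and $\mathbb P_w$ conditioned on $\mathcal I=m$ is the law defining $\rho_N$. So events of exponentially small $\mathbb P_w$-probability remain exponentially unlikely given $\mathcal I=m$. Jensen's inequality also gives $\mathbb E[H\mid\mathcal I=m]\le CN$. Since $\operatorname{Tr}M^2\le H$, the sequence $\rho_N$ is tight.

Lemma 9 with $\theta=1$ and Markov's inequality show that $n_W\le CN|W|/d_W$, except with exponentially small probability. Hence $\rho(W)\le C|W|/d_W$ for every bounded open interval $W$ away from $0$. This is the upper bound in (iii).

Let $k>1/2$. An isolated edge has eigenvalues $\pm|M_{uv}|$. By Proposition 10, $\rho$ gives positive mass to the support of $\chi$ and to its reflection. As $\chi$ is arbitrary, (i) follows.

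Let $k\le1/2$. By Lemma 4, $\rho$ gives no mass to $(-(r-1)x,x)$. Now condition on the graph, on which $K_r$ components are tight, and on all weights outside the tight ones. These data determine $\mathcal I$, so the tight components remain independent Gaussian cliques conditioned on tightness. Proposition 8 then gives

$$
\rho\ge\gamma(\nu_1+\nu_2),
$$

where $\nu_1$ and $\nu_2$ are the laws of the two lowest eigenvalues of such a clique.

For any $t>x$, weights close to $-t$ give a tight clique with lowest eigenvalue close to $-(r-1)t$. So the support of $\nu_1$ contains $(-\infty,-(r-1)x]$.

Before conditioning on tightness, the second eigenvalue is the Euclidean norm of the weights times a function of their direction. The norm is independent of the direction and has a continuous positive density on $(0,\infty)$. The function is positive with positive probability. Tightness only restricts this eigenvalue to $[x,\infty)$. So $\nu_2$ has a density bounded away from zero on compact subsets of $[x,\infty)$. This completes the proof of (ii) and (iii). ∎
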